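\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Mean}{Mean}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Exact LMI Certificates: Power Means of Three Quadratic Forms and the Two-Trust-Region Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic majorants of a concave weighted power mean of two positive semidefinite forms are known to be described exactly by one linear matrix inequality (LMI) with multipliers. We prove that for three real forms there is, in general, no exact description by an LMI of any size that is affine in the majorant and in auxiliary variables. One triple of positive definite $5\times5$ matrices shows this for every power $p<1$ and all weights. For finite $p$, so does almost every positive definite triple in dimension at least six. A sum of $K$ such means of $m$ forms in total, with rational powers and weights, has an exact LMI description for all data if and only if $m-K\le1$. The obstruction is a region of a quadric surface whose edge is not planar. It also settles the representability question for the Celis--Dennis--Tapia problem: the quadratic functions nonnegative on the intersection of two distinct ellipsoids form a semidefinite representable cone if and only if the intersection of the two boundaries lies in a union of two hyperplanes.
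\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted power means include the minimum and the harmonic and geometric means. Applied to quadratic forms, they produce the nonlinear terms in several basic inequalities of optimization and robust control. We first fix the notation.

For $y\in\R^m_{\ge0}$ and positive weights $w_i$ with sum one, put
\[
\Mean_{p,w}[y]=\Big(\sum_i w_iy_i^p\Big)^{1/p},
\]
extended by continuity. Thus $p=0$ gives $\prod_i y_i^{w_i}$ and $p=-\infty$ gives $\min_i y_i$. All matrices are real. We identify a symmetric matrix with its quadratic and bilinear forms, writing $B(x)=x^\top Bx$ and $B(x,x')=x^\top Bx'$.

Partition $\{1,\dots,m\}$ into nonempty groups $\mathcal I_1,\dots,\mathcal I_K$, and give each group a power $p_k\in[-\infty,1)$ and weights $w^k$. For nonzero $n\times n$ matrices $A_i\succeq0$, define
\begin{equation}\label{eq:M}
S(x)=\sum_{k=1}^K\Mean_{p_k,w^k}\big[(A_i(x))_{i\in\mathcal I_k}\big],
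\qquad
\cM=\{B\mid B(x)\ge S(x)\ \ \forall x\in\R^n\}.
\end{equation}
The set $\cM$ of quadratic majorants is closed and convex. Let $q_k=p_k/(p_k-1)$, with $q_k=1$ for $p_k=-\infty$. Let $\mathcal A$ consist of the vectors $\alpha\ge0$ whose $(q_k,w^k)$-mean over each group equals one. By H\"older's inequality, $B\in\cM$ whenever
\begin{equation}\label{eq:cert}
\exists\,\alpha\in\mathcal A:\qquad \sum_i\alpha_iw_iA_i\preceq B .
\end{equation}
Peregudin \cite{Per} proved that \eqref{eq:cert} is also necessary for a mean of two forms. For more forms he proved necessity under a convexity condition on the lower envelope of the joint numerical range.

When a multiplier certificate has a gap, the usual remedy is to enlarge it with matrix multipliers, products of constraints, sums of squares or case distinctions. This suggests the following question:

\medskip
\emph{When can the quadratic majorants be described exactly by some LMI, however large?}
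\medskip

To make it precise, call a set a \emph{spectrahedral shadow}, or simply a \emph{shadow}, if it has the form
\begin{equation}\label{eq:shadow}
\{B\mid \exists\,z\in\R^N:\ L(B,z)\succeq0\},
\end{equation}
where $L$ is an affine map into the symmetric $r\times r$ matrices. We call $r$ the \emph{size}. The numbers $r,N$ and the coefficients of $L$ may depend on the $A_i$, the powers and the weights in any way. We require only affine dependence on $(B,z)$, which is what allows $B$ to be a decision variable in a semidefinite program.

\smallskip
Our \textit{contributions} are the following.
\begin{enumerate}
\item We show that $m-K\le1$ is the exact range in which LMI certificates are lossless for all data. If $m-K\ge2$, then $\cM$ need not be a shadow once $n\ge5$. If $m-K=2$, the powers are finite and $n\ge6$, then it is a shadow for almost no positive definite data (Theorem~\ref{thm:main}).
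\item We identify a local geometric obstruction to semidefinite representability, a twisted edge on a quadric surface (Theorem~\ref{thm:edge}). It shows that no LMI closes the gap of the $\mathcal S$-procedure for two generic constraints that have a common nontrivial zero in dimension at least four.
\item We deduce that Petersen's lemma has no exact LMI counterpart for two real uncertainty blocks. We also show that, in the negative cases above, LMIs of bounded size cannot approximate $\cM$ arbitrarily well.
\item We determine all pairs of ellipsoids for which the Celis--Dennis--Tapia problem has a semidefinite relaxation that is exact for every objective (Theorem~\ref{thm:cdt}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:edges} develops the obstruction, and Section~\ref{sec:main} applies it to power means. Section~\ref{sec:cdt} treats two ellipsoids, and Section~\ref{sec:concl} lists open questions.

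\section{Related Work}\label{sec:related}

Three lines of research bear on the question.

\smallskip\noindent\textit{Lossless and approximate multiplier certificates.}
The classical exact results are the $\mathcal S$-lemma \cite{PT}, Yuan's lemma \cite{Yuan} and Petersen's lemma \cite{Pet}. The two-form theorem of \cite{Per} extends the last two to all concave power means. Exactness for more forms is known under additional hypotheses; see \cite{Pol,Per} and the recent study \cite{HN} of three forms. Without such hypotheses, the literature bounds the loss of particular relaxations, for minima \cite{LSTZ}, for products \cite{YP} and for block uncertainty \cite{BNR}. A gap in one relaxation leaves open whether another is exact. Our negative results concern all certificates of the form \eqref{eq:shadow}.

\smallskip\noindent\textit{Convex sets that are not shadows.}
Scheiderer \cite{Sch} found the first convex semialgebraic sets that are not shadows. Later examples include sets of separable states \cite{Faw} and copositive cones of order at least five \cite{BKT}. We follow Scheiderer's strategy: a representation yields sums of squares from a fixed finite-dimensional space, and rescaling at a generic point yields a contradiction. As in \cite{Faw}, we start from the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}. Sums of squares with fractional exponents also underlie \cite{BKT}. The new ingredients here are a rescaling along the \emph{edge} of a surface and the polynomial of Lemma~\ref{lem:F}. They bring the method down to quadratic forms in four variables under two quadratic constraints.

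\smallskip\noindent\textit{Two trust regions.}
Celis, Dennis and Tapia \cite{CDT} introduced the minimization of a quadratic function over two ellipsoids, and Yuan's lemma was devised for that problem. It can be solved to any accuracy in polynomial time \cite{Bie}. Strengthened semidefinite relaxations were developed in \cite{BA,YB}. Exact representations are known for an ellipsoid cut by a half-space \cite{SZ} and for two Euclidean balls \cite{KOY,Bur}. To our knowledge, the existence of an exact representation for two general ellipsoids has remained open.

\section{Twisted Edges}\label{sec:edges}

For $Z\subseteq\R^n$, let $\cP(Z)$ be the cone of quadratic forms nonnegative on $Z$. This section gives a local condition under which $\cP(Z)$ is not a shadow. We use the standard facts that shadows are preserved by affine images and preimages, finite intersections and sums, conic hulls, closures and duality \cite{NP}. For the basic properties of semialgebraic functions, including semialgebraic choice, see \cite{BCR}.

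The first lemma is known \cite{GPT,Sch,Faw}. We include the proof of the version that we need.

\begin{lemma}[Factorization]\label{lem:fact}
Let $\cC\ne\varnothing$ be a shadow of size $r$. There are positive semidefinite matrices $L_B$, for $B\in\cC$, and $Y_\ell$, for the affine functions $\ell$ nonnegative on $\cC$, of a common order at most $r+1$, such that
\[
\ell(B)=\tr(L_BY_\ell).
\]
Moreover, some $L_B$ is positive definite and the map $\ell\mapsto Y_\ell$ is semialgebraic.
\end{lemma}

\begin{proof}
Restrict $(B,z)$ in \eqref{eq:shadow} to the affine hull of the feasible set. The kernel of $L$ at a relative interior point is annihilated by $L$ on this whole affine space. Remove that kernel and append a diagonal entry equal to $1$. The resulting LMI is strictly feasible. By semidefinite duality, every affine function nonnegative on its feasible set equals $\tr(L(B,z)Y)$ identically, for some $Y\succeq0$. This condition on $(\ell,Y)$ is semialgebraic, so $Y_\ell$ can be chosen semialgebraically. Put $L_B=L(B,z)$ for a feasible $z$, using the relative interior point for one $B$.
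\end{proof}

The next lemma passes from a set of majorants to the set where one majorant is tight.

\begin{lemma}[Localization]\label{lem:loc}
Let $Z\subseteq\R^n$ be a closed cone, and let $S:Z\to\R$ be continuous and homogeneous of degree two. Let $M$ be a quadratic form with $M\ge S$ on $Z$, and put $Z_0=\{x\in Z\mid M(x)=S(x)\}$. Suppose that a shadow $\cC$ satisfies
\[
\{B\mid B\ge S\text{ on }Z\}\subseteq\cC\subseteq\{B\mid B\ge S\text{ on }Z_0\}.
\]
Then $\cP(\pi(Z_0\cap V))$ is a shadow for every subspace $V\subseteq\R^n$ and every linear map $\pi:\R^n\to\R^d$.
\end{lemma}

\begin{proof}
Adding $\operatorname{dist}(x,V)^2$ to $M$ replaces $Z_0$ by $Z_0\cap V$ and preserves the hypotheses. So assume $V=\R^n$.

Let the form $f$ be positive on $Z_0\setminus\{0\}$. On the compact set of unit vectors in $Z$ where $f\le0$, the function $M-S$ is positive. Hence $M+\varepsilon f\ge S$ on $Z$ for small $\varepsilon>0$. The conic hull of $\cC-M$ therefore contains every such $f$, and it is contained in $\cP(Z_0)$. Its closure is $\cP(Z_0)$, which is thus a shadow. Finally, $\cP(\pi(Z_0))$ is the preimage of $\cP(Z_0)$ under $f\mapsto f\circ\pi$.
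\end{proof}

Now let $g,h$ be quadratic forms on $\R^4$, and let $e$ be a common zero at which their gradients are independent. Choose an affine hyperplane through $e$ that misses the origin. In it, the common zeros near $e$ form a regular analytic curve $\gamma(s)$ with $\gamma(0)=e$. We call $e$ a \emph{twisted point} of $(g,h)$ if
\[
\gamma(0),\ \gamma'(0),\ \gamma''(0),\ \gamma'''(0)\quad\text{are linearly independent}.
\]
This does not depend on the hyperplane or on the parametrization. It says that the edge of the region $\{g=0,\ h\ge0\}$ has nonzero curvature and torsion at $e$.

\begin{example}[The model edge]\label{ex:model}
For $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$, let
\[
g_0=\xi_0\xi_2-\xi_1^2,\qquad h_0=\xi_0\xi_3-\xi_1\xi_2,\qquad
\varphi=(\xi_3+3\xi_2+2\xi_1)^2+\xi_2^2-\xi_1\xi_3 .
\]
In the hyperplane $\xi_0=1$, the region $\{g_0=0,\ h_0\ge0\}$ consists of the points $(1,x,x^2,x^3+b)$ with $b\ge0$. Thus $(1,0,0,0)$ is a twisted point. At these points $\varphi$ equals
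\begin{equation}\label{eq:F}
F(x,b)=\big(b+c(x)\big)^2-xb,\qquad c(x)=x(x+1)(x+2).
\end{equation}
Clearly $F\ge0$ for $x\le0$. For $x>0$ we have $(b+c)^2\ge4bc\ge8xb$, so again $F\ge0$. If $\xi_0=0$ and $g_0=0$, then $\xi_1=0$ and $\varphi$ is a sum of two squares. Hence $\varphi\ge0$ on the whole cone $\{g_0=0,\ h_0\ge0\}$.
\end{example}

A \emph{fractional polynomial} is a finite real linear combination of monomials $x^ib^\nu$, with $i\in\mathbb Z_{\ge0}$ and $\nu\in\mathbb Q$, regarded as a function on $\R\times(0,\infty)$. The \emph{weight} of $x^ib^\nu$ is $i+3\nu$.

\begin{lemma}\label{lem:F}
The polynomial $F$ in \eqref{eq:F} is not a sum of squares of fractional polynomials.
\end{lemma}

\begin{proof}
Suppose that $F=\sum_kP_k^2$, where $P_k=\sum_\nu P_{k,\nu}(x)b^\nu$. In a sum of squares, neither the terms of lowest order in $b$ nor the terms of highest weight can cancel. Since $F$ has weight at most six, every nonzero $P_{k,\nu}$ satisfies
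\[
\nu\ge0,\qquad \deg P_{k,\nu}\le3-3\nu .
\]
At each of the three roots $x_*$ of $c$, we have $F(x_*,b)=O(b)$ as $b\downarrow0$. Hence $P_{k,\nu}(x_*)=0$ for $\nu<1/2$. By the degree bound, $P_{k,0}$ is a constant multiple of $c$, and $P_{k,\nu}=0$ for $0<\nu<1/2$. Also $P_{k,1}$ is constant and $\deg P_{k,1/2}\le1$.

Comparing the coefficients of $b$ now gives
\[
2c(x)-x=2\lambda c(x)+\sum_kP_{k,1/2}(x)^2
\]
for a constant $\lambda$. The coefficient of $x^3$ forces $\lambda=1$. Then $-x$ is a sum of squares, which is impossible.
\end{proof}

Fractional polynomials are what remains of semialgebraic functions after rescaling at a generic point of an edge.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $J$ be an open interval, and let $U$ be a finite-dimensional space of semialgebraic functions on $J\times(0,\eta)$. For all but finitely many $s_0\in J$, the following holds. If $\beta>0$, each $f_\varepsilon$ is a sum of squares of elements of $U$, and
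\[
f_\varepsilon(s_0+\varepsilon x,\ \beta\varepsilon^3b)\longrightarrow G(x,b)\in\R\qquad(\varepsilon\downarrow0)
\]
for all $x\in\R$ and $b>0$, then $G$ is a sum of squares of fractional polynomials. The same holds with $s_0-\varepsilon x$ in place of $s_0+\varepsilon x$.
\end{lemma}

\begin{proof}
We first recall the Puiseux expansion with a parameter. A function $u\in U$ satisfies a nonzero squarefree polynomial equation $P(s,b,u)=0$. It is continuous outside the zero set of a nonzero polynomial in $(s,b)$. Multiply the latter polynomial by the leading coefficient and the discriminant of $P$ with respect to $u$. Write the product as $b^k\Delta(s,b)$ with $\Delta(s,0)\not\equiv0$.

Suppose that $\Delta(s_0,0)\ne0$. Over a small complex bidisc about $(s_0,0)$, with $b=0$ removed, the roots of $P$ form a finite unramified covering. After a substitution $b=\zeta^N$ they become single-valued, with at most poles along $\zeta=0$. By continuity, $u$ coincides with one of them for real $s$ near $s_0$ and small $\zeta>0$. So $u$ has there a convergent expansion
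\[
u(s,b)=\sum_{i\ge0,\ j\ge-j_0}u_{ij}\,(s-s_0)^ib^{j/N},\qquad u_{ij}\in\R .
\]
Applying this to a basis of $U$ excludes only finitely many $s_0$. Fix any other $s_0$, and identify functions that have the same expansion.

A nonzero expansion has a least weight $d$. Then $\varepsilon^{-d}u(s_0+\varepsilon x,\beta\varepsilon^3b)$ converges pointwise to a nonzero fractional polynomial, all of whose terms have weight $d$. Choose a basis $u_1,\dots,u_l$ adapted to the filtration by least weight. The corresponding limits are linearly independent. Let $\mathbf u_\varepsilon(x,b)\in\R^l$ be the vector of rescaled basis functions, and let $\mathbf u_0(x,b)$ be its limit. Then
\[
f_\varepsilon(s_0+\varepsilon x,\beta\varepsilon^3b)=\mathbf u_\varepsilon(x,b)^\top H_\varepsilon\,\mathbf u_\varepsilon(x,b),\qquad H_\varepsilon\succeq0 .
\]
There are $l$ points at which the values of $\mathbf u_0$ form a basis of $\R^l$. At these points the values of $\mathbf u_\varepsilon$ converge to that basis, and the left side stays bounded. Since $H_\varepsilon\succeq0$, the matrices $H_\varepsilon$ stay bounded. A limit point $H\succeq0$ gives $G=\mathbf u_0^\top H\mathbf u_0$. The last assertion follows by replacing $x$ with $-x$.
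\end{proof}

\begin{theorem}[Twisted-Edge Obstruction]\label{thm:edge}
If two quadratic forms $g,h$ on $\R^4$ have a twisted point, then $\cP(\{g=0,\ h\ge0\})$ is not a shadow.
\end{theorem}

\begin{proof}
Put $Z=\{g=0,\ h\ge0\}$, and suppose that $\cP(Z)$ is a shadow. We obtain a fixed space of functions from Lemma~\ref{lem:fact}, bring $(g,h)$ to the model form at a generic point of the edge, and rescale.

\textit{A fixed space of functions.} Work in an affine hyperplane through the twisted point $e$ that misses the origin. Choose an affine function $s$ such that $(s,g,h)$ are local coordinates centered at $e$. Let $\sigma(s,b)$ be the point with coordinates $(s,0,b)$. Near the origin, $\sigma$ is analytic and semialgebraic, and $\sigma(s,b)\in Z$ for $b\ge0$. Put $\gamma(s)=\sigma(s,0)$, and restrict $s$ to an interval $J$ on which every $\gamma(s)$ is twisted.

Apply Lemma~\ref{lem:fact} to the evaluations $f\mapsto f(\sigma(s,b))$. It gives
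\[
f(\sigma(s,b))=\big\|L_f^{1/2}\,Y(s,b)^{1/2}\big\|_{\mathrm F}^2,\qquad f\in\cP(Z),
\]
with $Y$ semialgebraic on a rectangle $J\times(0,\eta)$. So every $f\circ\sigma$ is a sum of squares from the span $U$ of the entries of $Y^{1/2}$.

\textit{Normal form.} Differentiating $g(\gamma)=0$ gives
\[
g(\gamma,\gamma')=0,\qquad g(\gamma,\gamma'')=-g(\gamma'),\qquad g(\gamma,\gamma''')=-3g(\gamma',\gamma'').
\]
If $g(\gamma')$ vanished identically, then so would $g(\gamma',\gamma'')$, and the nonzero functional $g(\gamma,\cdot)$ would annihilate a basis. We can therefore choose $s_0\in J$ such that Lemma~\ref{lem:scale} applies and $g(\gamma'(s_0))\ne0$.

Use coordinates $\xi$ in the basis $\gamma^{(j)}(s_0)/j!$, $j=0,\dots,3$. Then $\gamma(s_0+x)=(1,x,x^2,x^3)+O(x^4)$. Comparing the coefficients of $1,x,x^2,x^3$ shows that every quadratic form vanishing on $\gamma$ equals
\[
\theta g_0+\beta h_0+(\text{terms }\xi_i\xi_j\text{ with }i+j\ge4)
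\]
for some constants $\theta,\beta$. Its gradient at $\gamma(s_0)$ is $(0,0,\theta,\beta)$.

Let $\theta$ denote the first constant for $g$, so that $\theta=-g(\gamma'(s_0))\ne0$. Choose $\mu$ so that $h-\mu g$ has no $g_0$ term, and let $\beta$ denote its second constant. The gradients of $g$ and $h$ are independent, so $\beta\ne0$. Reversing the direction of $s$ about $s_0$ changes the sign of $\beta$, so we may assume $\beta>0$. With $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\varepsilon^2,\varepsilon^3)$, we obtain
\begin{equation}\label{eq:limit}
\frac{g\circ D_\varepsilon}{\theta\varepsilon^2}\to g_0,\qquad
\frac{(h-\mu g)\circ D_\varepsilon}{\beta\varepsilon^3}\to h_0\qquad(\varepsilon\downarrow0).
\end{equation}

\textit{Rescaling.} By \eqref{eq:limit}, every limit point of unit vectors in $D_\varepsilon^{-1}Z$ lies in $\{g_0=0,\ h_0\ge0\}$. There $\varphi\ge0$, by Example~\ref{ex:model}. Hence there are numbers $\delta_\varepsilon\to0$ such that
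\[
f_\varepsilon=\big(\varphi+\delta_\varepsilon\|\cdot\|^2\big)\circ D_\varepsilon^{-1}\in\cP(Z).
\]
Differentiating $(h-\mu g)(\sigma(s_0,b))=b$ shows that the last coordinate of $\partial_b\sigma(s_0,0)$ is $1/\beta$. Taylor's formula then gives
\[
D_\varepsilon^{-1}\sigma(s_0+\varepsilon x,\beta\varepsilon^3b)\to(1,x,x^2,x^3+b).
\]
Consequently $f_\varepsilon(\sigma(s_0+\varepsilon x,\beta\varepsilon^3b))\to F(x,b)$. By Lemma~\ref{lem:scale}, $F$ is a sum of squares of fractional polynomials. This contradicts Lemma~\ref{lem:F}.
\end{proof}

\begin{corollary}[The $\mathcal S$-Procedure with Two Constraints]\label{cor:S}
Let $g,h$ be quadratic forms on $\R^n$, $n\ge4$. The cone $\cP(\{g\ge0,\ h\ge0\})$ is not a shadow in either of the following cases:
\begin{enumerate}
\item[(i)] the restrictions of $g,h$ to some four-dimensional subspace $V$ have a twisted point;
\item[(ii)] $g,h$ have a common nonzero real zero, and the binary form $\det(\lambda g+\mu h)$ has $n$ distinct roots in the complex projective line.
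\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Lemma~\ref{lem:loc} with $Z=\{g\ge0,\ h\ge0\}$, $S=0$, $M=g$, and a projection $\pi$ onto $V$. Then use Theorem~\ref{thm:edge}.

In case (ii), the forms are simultaneously diagonalizable over $\mathbb C$, and their gradients are independent at every nonzero complex common zero \cite{Reid}. A complex coordinate subspace of dimension four inherits the condition on the roots. That condition is the nonvanishing of a discriminant, so it holds on a dense set of real four-dimensional subspaces. The real subspaces containing a common zero with independent restricted gradients form a nonempty open set. Choose $V$ with both properties.

In the complex projective space of $V$, the common zeros form a smooth complete intersection of two quadrics. This curve is irreducible and lies in no plane. Hence a real analytic arc of it lies in no plane, and the Wronskian $\det(\gamma,\gamma',\gamma'',\gamma''')$ does not vanish identically. Thus (i) applies.
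\end{proof}

\textit{Remark.} If $g,h$ have no common nonzero real zero, then some linear combination of them is definite \cite{Cal}. The ordinary $\mathcal S$-procedure is then lossless under Slater's condition \cite{Pol}. So for a generic strictly feasible pair with $n\ge4$, either two scalar multipliers suffice or no LMI does.

\section{Main Results: The Limit of Exact Certificates}\label{sec:main}

We return to the function $S$ and the set $\cM$ in \eqref{eq:M}. Let $\cM_{-\infty}\supseteq\cM$ be the set of majorants obtained when every mean is replaced by the minimum over its group.

\subsection{Grouped Power Means}

Part (i) of the theorem is essentially due to \cite{Per}. It is included to show that the threshold is exact.

\begin{theorem}[Threshold for Exact LMI Certificates]\label{thm:main}
Fix a partition of $m$ indices into $K$ groups, powers $p_k\in[-\infty,1)$, and positive weights.
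\begin{enumerate}
\item[(i)] If $m-K\le1$, then \eqref{eq:cert} describes $\cM$ exactly for all nonzero $A_i\succeq0$. If, in addition, the weights and the finite powers are rational, then $\cM$ is a shadow.
\item[(ii)] If $m-K\ge2$ and $n\ge5$, there are positive definite integer matrices $A_i$, independent of the powers and weights, such that no shadow $\cC$ satisfies
\[
\cM\subseteq\cC\subseteq\cM_{-\infty}.
\]
In particular, $\cM$ is not a shadow.
\item[(iii)] If $m-K=2$, all powers are finite and $n\ge6$, then $\cM$ is not a shadow for any positive definite tuple $(A_i)$ outside a proper algebraic subset.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of (i).} At most one group has two elements, and the others are singletons. Subtract the singleton forms from $B$. What remains is either the condition of positive semidefiniteness or the two-form case, for which \eqref{eq:cert} is exact by \cite[Sect.~4.2]{Per}.

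Since $A_i\succeq0$, the equations defining $\mathcal A$ may be replaced by the inequalities $\Mean_{q_k,w^k}\ge1$. For rational parameters, these inequalities define a second-order cone representable set \cite{BN}.

\textit{Proof of (ii).} Write $x=(\xi,t,\dots)$ with $\xi\in\R^4$ and $t\in\R$. Select a reference index in each group. At least two indices remain. Assign to two of them the forms
\begin{equation}\label{eq:data}
3\|x\|^2+2g_0(\xi),\qquad 3\|x\|^2+2\big(h_0(\xi)-t^2\big),
\end{equation}
and assign $3\|x\|^2$ to every other index. These matrices have integer entries, and their eigenvalues are at least one.

Let $M=\sum_iw_iA_i$. For $p<1$, a power mean of positive numbers is at most their arithmetic mean, with equality exactly when the numbers coincide. Therefore $M\ge S$, and the contact set is
\[
Z_0=\{x\mid g_0(\xi)=0,\ h_0(\xi)=t^2\}.
\]
On $Z_0$ each mean equals the minimum over its group. So every member of $\cM_{-\infty}$ majorizes $S$ on $Z_0$.

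If $\cC$ existed, then Lemma~\ref{lem:loc}, with $Z=V=\R^n$ and $\pi(x)=\xi$, would show that $\cP(\{g_0=0,\ h_0\ge0\})$ is a shadow. This contradicts Theorem~\ref{thm:edge}.

\textit{Proof of (iii).} Write $x=(\xi,t,v,\dots)$, and let $e$ be the unit vector of the coordinate $\xi_0$. For finite $p$ and a positive vector $y^0$,
\[
\Mean_{p,w}[y]=\Mean_{p,w}[y^0]\,\Mean_{p,w'}\big[(y_i/y_i^0)_i\big],\qquad w_i'\propto w_i(y_i^0)^p .
\]
Apply this with $y_i^0=A_i(e)$, and bound each new mean by the arithmetic mean. We obtain a quadratic form $M\ge S$ with contact set $Z_0=\{k_1=k_2=0\}$. Here $k_1,k_2$ are the two forms
\[
A_i/A_i(e)-A_j/A_j(e),
\]
where $i$ is a non-reference index and $j$ is the reference index of its group.

Both forms vanish at $e$. The map $(A_i)\mapsto(k_1,k_2)$ is rational, and its image contains every sufficiently small pair of forms vanishing at $e$. It therefore suffices to treat all such pairs outside a proper algebraic subset.

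Given a pair, let $\tau$ be the orthogonal projection of the unit vector of the coordinate $t$ onto $\{x\mid k_1(e,x)=k_2(e,x)=0\}$. Put
\[
h=-k_2/k_2(\tau),\qquad g=k_1+k_1(\tau)h,\qquad W=\{x\mid g(\tau,x)=h(\tau,x)=0\}.
\]
Then $Z_0=\{g=h=0\}$, $g(\tau)=0$, $h(\tau)=-1$ and $e\in W$. Let $\iota:\R^4\to W$ be the orthogonal projection of the $\xi$-coordinate space into $W$. Then $\iota e=e$, and
\begin{equation}\label{eq:split}
g(\iota\xi+t\tau)=g(\iota\xi),\qquad h(\iota\xi+t\tau)=h(\iota\xi)-t^2 .
\end{equation}

Consider the particular pair $k_1=g_0(\xi)+2tv$, $k_2=h_0(\xi)-t^2$. For this pair, $k_2(\tau)=-1$ and both pairs of linear equations above have rank two. Thus $\tau,g,h,\iota$ are rational functions of $(k_1,k_2)$ that are regular at this pair. At this pair $\iota$ is the inclusion and $(g\circ\iota,h\circ\iota)=(g_0,h_0)$. So the following two conditions hold there:
\begin{itemize}
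\item the map $(\xi,t)\mapsto\iota\xi+t\tau$ is injective;
\item $e$ is a twisted point of $(g\circ\iota,h\circ\iota)$.
\end{itemize}
Both are ensured by the nonvanishing of rational functions that are nonzero at this pair. For the second condition, parametrize the curve by $\xi_1$ in the hyperplane $\xi_0=1$ and compute its derivatives implicitly. Hence both conditions hold outside a proper algebraic subset.

When they hold, let $V$ be the image of $(\xi,t)\mapsto\iota\xi+t\tau$, and choose a linear map with $\pi(\iota\xi+t\tau)=\xi$. By \eqref{eq:split},
\[
\pi(Z_0\cap V)=\{g\circ\iota=0,\ h\circ\iota\ge0\}.
\]
Lemma~\ref{lem:loc} and Theorem~\ref{thm:edge} show that $\cM$ is not a shadow.
\end{proof}

\textit{Remark.} For one group of three forms, the data in (ii) are $3\|x\|^2$ and the two forms \eqref{eq:data}. An LMI that accepts every majorant of their $p$-mean must also accept a form that fails to majorize their minimum. This is so however close $p$ is to $1$.

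\subsection{Two Uncertainty Blocks}

Petersen's lemma \cite{Pet} replaces a matrix inequality with one norm-bounded uncertain block by an equivalent LMI. For two real blocks, no such replacement exists in general.

\begin{corollary}\label{cor:pet}
Let $n\ge6$. For almost all real $n\times n$ matrices $L_1,R_1,L_2,R_2$, the set of symmetric $B$ such that
\[
B+\sum_{k=1}^2\big(L_k^\top\Delta_kR_k+R_k^\top\Delta_k^\top L_k\big)\succeq0
\quad\text{for all real }\Delta_k\text{ with }\|\Delta_k\|\le1
\]
is not a shadow.
\end{corollary}

\begin{proof}
Minimizing over the blocks for fixed $x$ turns the condition into $B(x)\ge2\sum_k\|L_kx\|\,\|R_kx\|$. The right side is a sum of two geometric means, of the forms $2L_k^\top L_k$ and $2R_k^\top R_k$. Apply Theorem~\ref{thm:main}(iii) with $m=4$ and $K=2$. Every positive definite tuple arises in this way, so the exceptional set pulls back to a proper algebraic set.
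\end{proof}

\subsection{Certificates of Bounded Size}

A small loss does not remove the obstruction if the size is kept bounded. The normalization in the proof follows the rescaling idea of Bri\"et, Dadush and Pokutta \cite{BDP}.

\begin{corollary}\label{cor:size}
Let $\cM$ be one of the sets in Theorem~\ref{thm:main}(ii) or (iii). For every $r$ there is $\varepsilon>0$ such that no shadow $\cC$ of size at most $r$ satisfies $(1+\varepsilon)\cM\subseteq\cC\subseteq\cM$.
\end{corollary}

\begin{proof}
Suppose that such a set $\cC_j$ exists for every $\varepsilon=1/j$. By Lemma~\ref{lem:fact},
\[
B(x)-S(x)=\tr(L^j_BY^j_x),\qquad B\in\cC_j,\quad\|x\|=1 .
\]
For fixed $j$, the matrices $Y^j_x$ are bounded, because some $L_B^j$ is positive definite. Compress all factors to the span of the ranges of the $Y_x^j$. In the closed convex hull of the $Y^j_x$, take a matrix of maximal determinant. Make it the identity by a congruence, and apply the inverse transposed congruence to the $L_B^j$.

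Maximality gives $\tr Y^j_x\le r+1$. Since the identity lies in the hull and $S\ge0$, we also have $\tr L^j_B\le\lambda_{\max}(B)$. Pad all factors with zeros to order $r+1$.

Pass to a subsequence along which $Y^j_x\to Y_x$ for every $x$ in a countable dense subset $T$ of the sphere. For $B\in\cM$, the matrices $L^j_{(1+1/j)B}$ have a limit point. Hence
\[
\cM=\{B\mid\exists L\succeq0:\ \tr(LY_x)=B(x)-S(x)\ \ \forall x\in T\},
\]
where the inclusion $\supseteq$ follows from continuity. These equations define an affine subspace of the pairs $(B,L)$. So $\cM$ is a shadow, a contradiction.
\end{proof}

\section{An Application to Nonconvex Optimization: Two Trust Regions}\label{sec:cdt}

The minimization of a quadratic function over one ellipsoid has an exact semidefinite relaxation. We now determine when this remains true for two ellipsoids.

\smallskip
\textit{Problem formulation.} Let $E_i=\{y\in\R^n\mid g_i(y)\ge0\}$ for $i=1,2$. Here $g_i$ is a quadratic polynomial with negative definite quadratic part and a positive maximum. For $T\subseteq\R^n$, let $\cP_2(T)$ be the cone of polynomials of degree at most two that are nonnegative on $T$. For every quadratic objective $f$,
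\[
\min_{y\in E_1\cap E_2}f(y)=\sup\{\lambda\mid f-\lambda\in\cP_2(E_1\cap E_2)\}.
\]
By duality, $\cP_2(E_1\cap E_2)$ is a shadow if and only if the lifted hull
\[
\operatorname{conv}\{(y,yy^\top)\mid y\in E_1\cap E_2\}
\]
is one. Equivalently, some semidefinite relaxation whose constraints depend only on the ellipsoids is exact for every objective.

\begin{theorem}[Classification for Two Ellipsoids]\label{thm:cdt}
Let $n\ge2$ and $E_1\ne E_2$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\cP_2(E_1\cap E_2)$ is a shadow.
\item[(ii)] $\partial E_1\cap\partial E_2$ is contained in a union of two affine hyperplanes.
\item[(iii)] Either $g_2$ does not change sign on $\partial E_1$, or $g_2=\lambda g_1+ab$ for some $\lambda>0$ and affine functions $a,b$.
\end{enumerate}
\end{theorem}

\textit{Solution.} The positive direction rests on the next proposition. We use the theorem of Sturm and Zhang \cite{SZ} that $\cP_2(E\cap\{a\ge0\})$ is a shadow for an ellipsoid $E$ and an affine function $a$. The cases where this set is empty or a point are trivial. The counting step in the proof is an elementary relative of Mart\'inez's bound on local minimizers over a sphere \cite{Mar}.

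\begin{proposition}\label{prop:wedge}
For every ellipsoid $E$ and all affine functions $a,b$, the cone $\cP_2(E\cap\{ab\ge0\})$ is a shadow.
\end{proposition}

\begin{proof}
Assume that $E$ is the unit ball, and put $T=E\cap\{ab\ge0\}$. If $ab\le0$ on $E$, then $T$ is the union of $E\cap\{a=0\}$ and $E\cap\{b=0\}$. Each of these is empty, a point, or a ball in an affine subspace, and the $\mathcal S$-lemma gives the claim.

Otherwise, put
\[
\Omega_0=E\cap\{ab>0\},\qquad\Omega_1=E\cap\{a>0>b\},\qquad\Omega_2=E\cap\{b>0>a\}.
\]
We claim that
\begin{equation}\label{eq:wedge}
\cP_2(T)=\R_{\ge0}\,ab+\cP_2(E\setminus\Omega_1)+\cP_2(E\setminus\Omega_2).
\end{equation}
Each of $E\setminus\Omega_1$ and $E\setminus\Omega_2$ is a union of two sets covered by the Sturm--Zhang theorem. So the right side is a shadow. It is clearly contained in the left side.

Conversely, let $f\in\cP_2(T)$ and put $\kappa=\inf_{\Omega_0}f/(ab)\ge0$. Then $f-\kappa ab\ge0$ on $T$. It suffices to show that this function is also nonnegative on $\Omega_1$ or on $\Omega_2$. Suppose that it is negative at some $y_1\in\Omega_1$ and some $y_2\in\Omega_2$. For $\kappa'$ slightly larger than $\kappa$, the function $\tilde f=f-\kappa'ab$ is negative at $y_1$, at $y_2$, and at some $y_0\in\Omega_0$. It is nonnegative on $E\cap\{ab=0\}$.

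View $E$ as the projection of the unit sphere of $\R^{n+1}$, and lift $y_0,y_1,y_2$ to that sphere. On the circle through the three lifts, $\tilde f$ is a nonzero trigonometric polynomial of degree at most two. The sign pattern of $(a,b)$ is different at the three points, so each of the three arcs between them contains a zero of $ab$. Hence $\tilde f$ has at least two zeros on each arc, counted with multiplicity. This gives six zeros, whereas at most four are possible. Thus \eqref{eq:wedge} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cdt}]
Assume that $E_1$ is a unit ball, and put $X=\partial E_1\cap\partial E_2$. In any identity $g_2=\lambda g_1+ab$ we automatically have $\lambda>0$. Otherwise the quadratic part of $ab$ would be negative definite, which is impossible for $n\ge2$.

\textit{Proof that (iii) implies (i) and (ii).} Suppose first that $g_2$ does not change sign on $\partial E_1$. If $g_2\ge0$ there, then $E_1\subseteq E_2$. If $g_2\le0$ there, then the interior of $E_2$ misses $\partial E_1$, so either $E_2\subseteq E_1$ or $E_1\cap E_2$ has at most one point. In each case (i) is trivial or follows from the $\mathcal S$-lemma.

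If $X\ne\varnothing$, its points minimize one of $\pm g_2$ on the sphere. By the trust-region optimality condition, $\pm g_2-\mu g_1\ge0$ on $\R^n$ for some $\mu$. This polynomial is nonzero because $E_1\ne E_2$. Its zero set is therefore a proper affine subspace containing $X$, which proves (ii).

Suppose next that $g_2=\lambda g_1+ab$. Then $ab\not\equiv0$ and $X\subseteq\{ab=0\}$, which proves (ii). Moreover,
\[
E_1\cap E_2=\big(E_1\cap\{ab\ge0\}\big)\cup\big(E_2\cap\{ab\le0\}\big).
\]
For two balls, this is the splitting used in \cite{KOY}. Proposition~\ref{prop:wedge}, applied to each piece, proves (i).

\textit{Preparation for the converses.} From now on we may assume that $g_2$ changes sign on $\partial E_1$. Let $G_1,G_2$ be the homogenizations of $g_1,g_2$.

If $n=2$, then (iii) always holds. Indeed, the cubic $\det(G_2-\lambda G_1)$ has a real root $\lambda$. The corresponding form has rank at most two. It vanishes on two independent vectors, since $X$ has at least two points. So it is not semidefinite of rank two, and it factors over $\R$.

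Let $n\ge3$, and take a circle in $\partial E_1$ on which $g_2$ changes sign. On it, $g_2$ has at most four zeros with multiplicity, and at least two zeros of odd order. One of these is simple, and there the gradients of $g_1,g_2$ are independent. Center Euclidean coordinates $(u,t,z)\in\R^{n-2}\times\R\times\R$ at that point so that, after scaling,
\[
g_1=2z-z^2-t^2-\|u\|^2
\]
and a combination $h$ of $g_1,g_2$ has the form
\[
h=t+Q(u)+t\,\ell_1(u)+z\,\ell_2(u)+R(t,z).
\]
Here $Q,R$ are quadratic forms and $\ell_1,\ell_2$ are linear. Near the origin, $X=\{g_1=h=0\}$ is an analytic graph $X'$ over a ball $\|u\|<\rho$. We take $\rho$ so small that the gradients of $g_1,h$ with respect to $(t,z)$ are independent on $X'$.

We shall use the following observation: \emph{if a nonempty relatively open part of $X'$ lies in a hyperplane $\{a=0\}$, then (iii) holds.} Indeed, that part is open in the connected $(n-2)$-sphere $\partial E_1\cap\{a=0\}$. By analyticity, $g_2$ vanishes on this sphere. Hence $g_2=\lambda g_1$ on the hyperplane for some $\lambda$, and $a$ divides $g_2-\lambda g_1$.

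\textit{Proof of (ii) $\Rightarrow$ (iii).} If two hyperplanes cover $X'$, then one of them contains a nonempty relatively open part of it. The observation applies.

\textit{Proof of (i) $\Rightarrow$ (iii).} For a unit vector $\omega\in\R^{n-2}$, let $\Gamma_\omega$ be the arc of $X'$ over $u=s\omega$, $|s|<\rho$. It lies in the three-dimensional space with coordinates $(s,t,z)$.

Homogenization identifies $\cP_2(E_1\cap E_2)$ with $\cP(\{G_1\ge0,\ G_2\ge0\})$. By (i) and Corollary~\ref{cor:S}(i), the arc $\Gamma_\omega$ has no twisted point. Being analytic, it is therefore planar. Along it,
\[
z=\tfrac12s^2+O(s^3),\qquad t=-Q(\omega)s^2+O(s^3).
\]
So its plane is $t=-\kappa z$, where $\kappa=2Q(\omega)$.

In this plane, $h$ vanishes on an arc of the ellipse $g_1=2z-(1+\kappa^2)z^2-s^2=0$. Hence $h$ is a multiple of $g_1$ there. The linear terms show that the factor is $-\kappa/2$. The coefficients of $z^2$ then give
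\[
2R(-\kappa,1)=\kappa(1+\kappa^2).
\]
This is a cubic equation for $\kappa$ whose coefficients do not depend on $\omega$. The values of $Q$ on the unit sphere form an interval, so $\kappa$ is constant. All the arcs $\Gamma_\omega$, and hence $X'$, lie in the hyperplane $t=-\kappa z$. The observation gives (iii).
\end{proof}

\begin{example}
Consider the concentric ellipsoids
\[
y_1^2+y_2^2+y_3^2\le1,\qquad y_1^2+2y_2^2+4y_3^2\le3 .
\]
The second constraint function changes sign on the unit sphere, and $G_2-\lambda G_1$ has rank at least three for every $\lambda$. So (iii) fails, and no semidefinite relaxation of this fixed set is exact for all quadratic objectives. In particular, no fixed level of a sum-of-squares hierarchy is exact for all of them. Neither is any fixed finite disjunction of semidefinite relaxations.
\end{example}

Theorem~\ref{thm:cdt} concerns relaxations whose constraints are independent of the objective. It does not restrict algorithms that adapt to the objective, such as the polynomial-time method of \cite{Bie}.

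\section{Conclusions}\label{sec:concl}

Exact LMI certificates for power means of real quadratic forms stop, in general, at two forms. With three forms in one mean, or with two means of two forms, the set of quadratic majorants need not be a spectrahedral shadow. The cause is a twisted edge on a quadric surface. For two ellipsoids it is the only cause: when no three-dimensional section has such an edge, an exact representation can be built from the known ones for an ellipsoid with at most one cut.

Three questions remain open. For rational finite powers, we do not know whether a triple in dimension below five can fail to be representable. Corollary~\ref{cor:size} gives no rate, and it would be useful to know how fast the size must grow as the permitted loss tends to zero. Finally, our examples are real, and we have not determined the corresponding threshold for Hermitian forms.

\begin{thebibliography}{99}\small
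\bibitem{BN} Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM (2001)
\bibitem{BNR} Ben-Tal, A., Nemirovski, A., Roos, C.: Extended matrix cube theorems with applications to $\mu$-theory in control. Math. Oper. Res. 28, 497--523 (2003)
\bibitem{Bie} Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. 26, 488--498 (2016)
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
\bibitem{BKT} Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
\bibitem{BDP} Bri\"et, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. 153, 179--199 (2015)
\bibitem{Bur} Burer, S.: A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. Math. Program. 211, 157--179 (2025)
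\bibitem{BA} Burer, S., Anstreicher, K.M.: Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. 23, 432--451 (2013)
\bibitem{Cal} Calabi, E.: Linear systems of real quadratic forms. Proc. Amer. Math. Soc. 15, 844--846 (1964)
\bibitem{CDT} Celis, M.R., Dennis, J.E., Tapia, R.A.: A trust region strategy for nonlinear equality constrained optimization. In: Numerical Optimization 1984, pp. 71--82. SIAM (1985)
\bibitem{Faw} Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. 386, 1319--1335 (2021)
\bibitem{GPT} Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248--264 (2013)
\bibitem{HN} Hoang, N.T., Nguyen, Q.H.: Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706 (2026)
\bibitem{KOY} Kelly, S., Ouyang, Y., Yang, B.: A note on semidefinite representable reformulations for two variants of the trust-region subproblem. Oper. Res. Lett. 51, 695--701 (2023)
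\bibitem{LSTZ} Luo, Z.-Q., Sidiropoulos, N.D., Tseng, P., Zhang, S.: Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J. Optim. 18, 1--28 (2007)
\bibitem{Mar} Mart\'inez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. 4, 159--176 (1994)
\bibitem{NP} Netzer, T., Plaumann, D.: Geometry of Linear Matrix Inequalities. Birkh\"auser (2023)
\bibitem{Per} Peregudin, A.: Sharp quadratic majorants of weighted power means of quadratic forms. arXiv:2609.39921 (2026)
\bibitem{Pet} Petersen, I.R.: A stabilization algorithm for a class of uncertain linear systems. Systems Control Lett. 8, 351--357 (1987)
\bibitem{PT} P\'olik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. 49, 371--418 (2007)
\bibitem{Pol} Polyak, B.T.: Convexity of quadratic transformations and its use in control and optimization. J. Optim. Theory Appl. 99, 553--583 (1998)
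\bibitem{Reid} Reid, M.: The complete intersection of two or more quadrics. Ph.D. thesis, University of Cambridge (1972)
\bibitem{Sch} Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2, 26--44 (2018)
\bibitem{SZ} Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. 28, 246--267 (2003)
\bibitem{YB} Yang, B., Burer, S.: A two-variable approach to the two-trust-region subproblem. SIAM J. Optim. 26, 661--680 (2016)
\bibitem{YP} Yuan, C., Parrilo, P.A.: Semidefinite relaxations of products of nonnegative forms on the sphere. arXiv:2102.13220 (2021)
\bibitem{Yuan} Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. 47, 53--63 (1990)
\end{thebibliography}

\end{document}
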